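# A Short Correctness Proof for the Linearization of Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Borralleras, Lucas, Oliveras, Rodríguez-Carbonell and Rubio translate polynomial constraints over the integers into linear arithmetic by five rules that perform case analyses on bounded variables. We give a short proof that these rules terminate, preserve satisfiability and, whenever they reach a linear formula, respect the known size bounds. The proof rests on one observation: up to logical equivalence, a rule does nothing but add definitions. This treats all five rules and both directions of equisatisfiability at once, and a single count gives termination and size. We also obtain short proofs of the results of the same authors on unsatisfiable cores and on the NP-completeness of choosing intermediate variables.

**Keywords** Non-linear arithmetic · polynomial constraints · linearization · SAT modulo theories · unsatisfiable cores

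## 1 Introduction

Many tasks in verification, such as finding an invariant or a termination measure, come down to solving polynomial constraints over the integers. Although this problem is undecidable, it can be handed to a solver for linear arithmetic when enough variables are bounded. The method of Borralleras et al. [1] does so by case analysis. For instance, if $-1\le v\le 1$, it replaces the equation $x=v^2\cdot w$ by

$$v=-1\to x=w,\qquad v=0\to x=0,\qquad v=1\to x=w .$$

Variables with a large domain are treated one digit at a time.

The central result of [1] is that this translation is correct and small. It is stated there as a series of lemmas (Lemmas 2–5 and 8–10), which we gather in Theorem 1. The original proof checks soundness and completeness separately, first for small and then for large domains, and uses two termination measures and two size estimates.

Our starting point is that the three clauses above say exactly "if $-1\le v\le 1$, then $x=v^2\cdot w$". The equation has therefore not been lost. The same holds for every rule, so the output is logically equivalent to the input together with definitions of the new variables. More precisely, in this paper we:

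- prove Theorem 1 from this equivalence and one count, for the rules of [1] applied in any order. The proof gives a bijection between solutions, and explicit size bounds when the output is linear;
- reprove, by a short reduction, that deciding whether there is a closed set of intermediate monomials of a given size is NP-complete [1, Lemma 7]; and
- deduce the results on unsatisfiable cores [1, Lemmas 11 and 12]. We also allow the rules for large domains there, provided that the bounds they derive are traced back to the input.

The original arguments are elementary too, and what we gain is economy. No lemma of [1] is used.

The ingredients are classical. Expanding a formula over the values of a variable goes back to Boole, and naming subexpressions by new variables is Tseitin's device [7]. The closest later treatment we know of is [2, Theorem 3.1 and Lemma 3.2], which concerns the case analysis on small domains. It notes, without a detailed proof, that solutions of the input extend to the linearization and that the bounds force the new variables to take their intended values. Lemmas 1 and 2 below turn these two remarks into a single equivalence that covers large domains as well. Our reduction is a variant of the one by Boros and Hammer [3], who encode each edge of a graph by a cubic term; related reductions appear in [5,6].

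Section 2 fixes the notation, and Section 3 states the rules and proves the main theorem. Section 4 deals with the choice of intermediate variables and Section 5 with unsatisfiable cores. Section 6 concludes.

## 2 Pure Non-linear Constraints

Variables range over the integers unless we say otherwise, and $[a,b]$ denotes the set of integers from $a$ to $b$. A *monomial* is a non-empty product of variables, taken up to their order. It is *non-linear* if its degree is at least 2.

**Definition 1 (Pure non-linear constraint)** A *pure non-linear constraint* is a formula $F=L\wedge N$, where $L$ is a conjunction of boolean combinations of linear atoms and $N$ is a conjunction of equations $x=P$, with $x$ a variable and $P$ a non-linear monomial.

Every boolean combination of polynomial atoms is equisatisfiable to such a constraint: expand the polynomials and name each non-linear monomial by a new variable.

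We write $V$ for the sum of the degrees of the monomials in $N$, and $V_0$ for the same sum when all exponents are ignored. Thus $x=a^3b$ contributes 4 to $V$ and 2 to $V_0$.

**Definition 2 (Bounded, small, large)** A variable $v$ is *bounded* if the constraint has conjuncts $\mathcal L_v\le v$ and $v\le\mathcal U_v$ with integers $\mathcal L_v,\mathcal U_v$. If there are several, we take the tightest. Its *domain* is $[\mathcal L_v,\mathcal U_v]$ and its *width* is $\mathcal U_v-\mathcal L_v$. Given integer parameters $2\le B\le\mathit{max}$, a bounded variable is *small* if its width is at most $\mathit{max}$, and *large* otherwise.

We also allow $\mathit{max}=\infty$, in which case all bounded variables are small.

## 3 From Non-linear Equations to Linear Clauses

### 3.1 The Rules

The five rules of [1] share one shape, and we present them accordingly. Below, $w$ is a variable, $M$ is a non-linear monomial, and $\mathrm{Div}(v)$ stands for

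$$v=B\cdot v_R+v_B\ \wedge\ 0\le v_B\ \wedge\ v_B\le B-1 .$$

**Definition 3 (Linearization rules)** A *step* selects an equation $x=P$ of the non-linear part and a bounded variable $v$ of $P$. It replaces the equation by

$$\Delta\ \wedge\ \bigwedge_{\alpha\in I}\bigl(s=\alpha\to x=t(\alpha)\bigr),$$

according to one row of the following table.

| Rule | $v$ | $P$ | $s$ | $I$ | $t(\alpha)$ | $\Delta$ |
|---|---|---|---|---|---|---|
| 1 | small | $v^p$ | $v$ | $[\mathcal L_v,\mathcal U_v]$ | $\alpha^p$ | true |
| 2 | small | $v^p\cdot w$ | $v$ | $[\mathcal L_v,\mathcal U_v]$ | $\alpha^p\cdot w$ | true |
| 3 | small | $v^p\cdot M$ | $v$ | $[\mathcal L_v,\mathcal U_v]$ | $\alpha^p\cdot x_M$ | $x_M=M$ |
| 4 | large | $v\cdot w$ | $v_B$ | $[0,B-1]$ | $B\cdot y+\alpha\cdot w$ | $\mathrm{Div}(v)\wedge y=v_R\cdot w$ |
| 5 | large | $v\cdot M$ | $v_B$ | $[0,B-1]$ | $B\cdot y+\alpha\cdot z$ | $\mathrm{Div}(v)\wedge z=M\wedge y=v_R\cdot z$ |

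In rule 3, $v$ must not occur in $M$. Rules 4 and 5 have no such restriction, and they also add the *derived bounds*

$$\lfloor\mathcal L_v/B\rfloor\le v_R\qquad\text{and}\qquad v_R\le\lfloor\mathcal U_v/B\rfloor .$$

We call $\Delta$ the *definitions* of the step and the implications its *case clauses*. The monomial $M$ of rule 5 is written $v^{p-1}\cdot M$ in [1].

The variables $y$ and $z$ are new at every step. The variables $x_M$, $v_R$ and $v_B$ are new when first needed, and may be reused for the same $M$ or $v$. As in [1], $x_M$ may also be a variable of the input, provided that $x_M=M$ belongs to $N$.

A *derivation* is a sequence of steps, and a *normal form* is a constraint to which no step applies. Solutions of a constraint derived from $F$ assign values to the variables of $F$ and to all those introduced along the way. With $\mathit{max}=\infty$ we recover the three-rule system of [1, Section 3.1].

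### 3.2 Steps Only Add Definitions

**Lemma 1** *In every step, $\Delta$ implies that the conjunction of the case clauses is equivalent to*

$$s\in I\ \to\ x=P. \tag{1}$$

*Moreover, if the step transforms $F$ into $F'$, then $F'$ is logically equivalent to $F\wedge\Delta$.*

*Proof* The case clauses say that $s\in I\to x=t(s)$, and $\Delta$ implies $t(s)=P$. The latter is immediate for rules 1–3. For rule 4 it reads $B\,v_R\,w+v_B\,w=v\,w$, and for rule 5 it is the same identity with $z$ in place of $w$.

Now write $F$ as $C\wedge x=P$. The formula $C\wedge\Delta$ is common to $F'$ and $F\wedge\Delta$. It contains bounds stating that $s\in I$, and it implies the derived bounds, since $\mathrm{Div}(v)$ gives $v_R=\lfloor v/B\rfloor$. In its presence, then, the derived bounds are redundant and (1) is just $x=P$. □

**Lemma 2** *Let $G$ be derived from $F=L\wedge N$, and let $\Delta^*$ be the conjunction of the definitions of all steps. Then $G$ is logically equivalent to $F\wedge\Delta^*$, and every assignment to the variables of $F$ that satisfies $N$ has exactly one extension that satisfies $\Delta^*$.*

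*Proof* The equivalence is Lemma 1, iterated. When a variable is introduced, $\Delta^*$ defines it from earlier ones as a product, or as the quotient or remainder of a division by $B$. Reusing a variable only repeats its definition, or an equation of $N$. Evaluating the definitions in order therefore gives the unique extension. □

Note that we do not need the equation $x_M=M$ to be still present when $x_M$ is reused. It may have been replaced by an earlier step, a case that the proof of [1, Lemma 3] passes over.

### 3.3 Termination and Size

Given a derivation from $F$, let $K\ge1$ be an upper bound on the cardinalities of the domains of those variables of $F$ that it selects, and let $\ell=\lfloor\log_BK\rfloor$.

**Lemma 3** *The derivation uses rules 1–3 at most $V$ times and rules 4–5 at most $V\ell$ times. If it uses only rules 1–3, it has at most $V_0$ steps.*

*Proof* Put a token on each of the $V$ factors of the monomials in $N$, and let the tokens follow their factors into the new non-linear equations. A step with rules 1–3 discards at least one token, while a step with rule 4 or 5 moves one token from $v$ to $v_R$. The only factors without a token are the variables $z$, which have no bounds and are never selected.

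It remains to see that a token moves at most $\ell$ times. If it moves at all, it starts on a variable of width at most $B^{\ell+1}$. For $k\ge0$,

$$\mathcal U_v\le\mathcal L_v+B^{k+1}\quad\text{implies}\quad\lfloor\mathcal U_v/B\rfloor\le\lfloor\mathcal L_v/B\rfloor+B^{k}.$$

So after $\ell$ moves the token lies on a variable of width at most $B\le\mathit{max}$, which is small.

For the last claim, each of rules 1–3 removes $v$ from the monomial altogether, and hence decreases $V_0$. □

The main theorem now follows.

**Theorem 1** *Let $F=L\wedge N$ be a pure non-linear constraint, and let $G$ be derived from $F$.*

1. Termination: *There is no infinite derivation from $F$.*
2. Soundness and completeness: *Restriction to the variables of $F$ is a bijection from the solutions of $G$ to those of $F$. In particular, $F$ and $G$ are equisatisfiable, and so are any two constraints in the derivation.*
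3. Normal forms: *If $G$ is a normal form, then either it is linear or it has a non-linear monomial in which no variable is bounded.*
4. Size: *If $G$ is linear, then $G=L\wedge H$ for a conjunction $H$ of clauses. If only rules 1–3 were used, $H$ consists of at most $V_0\cdot K$ binary clauses. For arbitrary derivations with finite $\mathit{max}$, it consists of at most*
$$V\cdot\bigl(\mathit{max}+1+(B+5)\,\ell\bigr)=O\bigl((B\log_BK+\mathit{max})\cdot V\bigr)$$
*unit or binary clauses.*

*Proof* Claim 1 follows from Lemma 3, since $F$ has finitely many bounded variables and so one $K$ serves for all derivations. Claim 2 is Lemma 2.

For claim 3, suppose that a non-linear monomial has a bounded variable $v$. If $v$ is small, factor out its whole power, and one of rules 1–3 applies. If $v$ is large, factor out one copy, and rule 4 or 5 applies.

For claim 4, no step touches $L$. A step with rules 1–3 adds at most $\mathit{max}+1$ binary clauses, and at most $K$ if $v$ is a variable of $F$. A step with rule 4 or 5 adds $B$ binary clauses and five linear unit clauses. Everything else that is added is a non-linear equation, and none of these is left in $G$. Now apply Lemma 3. □

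### 3.4 Finite Rational Domains

Rules 1–3 are also used in [1] for a rational variable $v$ whose domain is a finite set $I$, given by a conjunct $\bigvee_{\alpha\in I}v=\alpha$. For these rules our proofs never use integrality, and they need only that the rest of the constraint implies $v\in I$. Hence the three-rule case of Theorem 1 holds in that setting too, with "bounded" meaning that such a conjunct is present.

## 4 Choosing Intermediate Variables

The number of variables $x_M$ depends on the choices made in a derivation. The problem of keeping it small is formalized in [1] as follows.

**Definition 4 (Closed set)** Let $S_0$ be a finite set of non-linear monomials. A set $S\supseteq S_0$ of non-linear monomials is *closed* if each of its members has the form $v^k$, $v^k\cdot w$ or $v^k\cdot M$, with $k\ge1$ and $M\in S$.

**Theorem 2** *Given $S_0$ and an integer $n$, it is NP-complete to decide whether $S_0$ has a closed set of size at most $n$.*

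*Proof* Removing one whole power at a time from the members of $S_0$ gives a closed set of polynomial size. Moreover, a closed set stays closed when we delete the monomials that divide no member of $S_0$. So there are certificates of polynomial size, and the problem is in NP.

For hardness we use Vertex Cover, which asks whether a simple graph has at most $m$ vertices meeting all its edges and is NP-complete [4]. Let $E$ be the set of edges, regard the vertices as variables, and take

$$S_0=\{u^2v^2\mid\{u,v\}\in E\},\qquad n=|E|+m .$$

If $W$ is a cover of size at most $m$, then $S_0\cup\{v^2\mid v\in W\}$ is closed and has size at most $n$.

Conversely, let $S$ be closed and of size at most $n$. For each edge $\{u,v\}$, the set $S\setminus S_0$ contains one of $u^2$, $u^2v$, $v^2$ and $uv^2$. Each of these has exactly one squared variable, which is an endpoint of the edge. These variables form a cover of size at most $|S\setminus S_0|\le m$. □

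## 5 Unsatisfiable Cores

When too few variables are bounded, the method of [1] adds artificial bounds. If the linearization is then unsatisfiable, it inspects an *unsatisfiable core*, that is, an unsatisfiable subset of the clauses, to see whether these bounds are to blame. In this section constraints are in CNF and are regarded as sets of clauses.

Each derived bound on $v_R$ is computed from one bound on $v$. Following this link backwards we reach a bound in $L$, which we call its *origin*.

**Theorem 3** *Let $G$ be derived from $F=L\cup N$, and let $U\subseteq G$ be unsatisfiable. Let $U^\circ\subseteq L$ consist of $U\cap L$ and the origins of the derived bounds in $U$. Then $U^\circ\cup N$ is unsatisfiable.*

*Proof* Otherwise, extend a solution of $U^\circ\cup N$ to one of $\Delta^*$, by Lemma 2. Every equation replaced in the derivation belongs to $N\cup\Delta^*$, so all case clauses hold by (1). The derived bounds in $U$ hold because their origins do and $v_R=\lfloor v/B\rfloor$. Any other clause of $U$ is in $(U\cap L)\cup N\cup\Delta^*$. Thus $U$ is satisfied, a contradiction. □

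Let $\mathcal S\subseteq L$ be the set of artificial bounds. By Theorem 3, if $U^\circ\cap\mathcal S=\emptyset$, then $F\setminus\mathcal S$ is already unsatisfiable. If only rules 1–3 are used, then $U^\circ=U\cap L$, and so $U^\circ\cup N$ is a core of $F$ with exactly the same artificial bounds as $U$. These two facts give Lemmas 11 and 12 of [1], which are stated for rules 1–3.

With rules 4 and 5, the origins cannot be omitted.

*Example 1* The constraint $x=v\cdot w\ \wedge\ w\ge0\ \wedge\ v-w\ge100$ is satisfiable. Add the artificial bounds $0\le v\le3$ and take $B=\mathit{max}=2$. Rule 4 followed by rule 2 yields a linear constraint with the core

$$\{\,w\ge0,\quad v-w\ge100,\quad v=2v_R+v_B,\quad v_R\le1,\quad v_B\le1\,\}.$$

This core contains no artificial bound, but the origin of $v_R\le1$ is the artificial bound $v\le3$.

## 6 Conclusions

We have shown that the linearization of [1] is, up to logical equivalence, an extension of its input by definitions. Equisatisfiability and the treatment of cores both follow from reading a case analysis as the guarded equation (1), while termination and size follow from tracking the factors of the monomials.

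The same reading gives a simple test for further rules of this shape. Such a rule preserves satisfiability as long as $\Delta$ only defines new variables, $\Delta$ implies $t(s)=P$, and $\Delta$ together with the rest of the constraint implies $s\in I$.
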